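# Functional Principal Component Analysis of Spatio-Temporal Point Processes from Areal Data: Identifiability and Rates of Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Disease registries often release the date of each case with an administrative region in place of an address. We ask whether such data determine the point-level principal components in the log-Gaussian Cox model of Li and Guan (2014), with finitely many components. The regions do not shrink, and the spatial covariances are Lipschitz at lag zero but have no parametric form. We show that the distribution of the event times in one region identifies the point-level temporal covariance function, if the eigenfunctions are analytic or a nondegeneracy condition holds. Under the latter condition, $n$ weakly dependent regions yield an estimator with a logarithmic rate. No estimator of an eigenvalue has a uniform polynomial rate, even for independent, identical regions and smooth covariances. The eigenfunctions behave differently. For a random intercept and one further component with nonnegative spatial covariance, and fixed effects additive in space and time, we estimate an eigenfunction of smoothness $r\ge2$ at the rate $n^{-r/(2r+1)}$ up to logarithms. Exact addresses cannot improve this exponent. With three components, the eigenfunctions also admit no uniform polynomial rate.

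**Keywords:** Change of support; Factorial moments; Functional data; Identifiability; Log-Gaussian Cox process; Minimax rate

## 1 Introduction

Log-Gaussian Cox processes (LGCPs; Møller et al., 1998) are a standard description of disease incidence in space and time. Li and Guan (2014) brought functional principal component analysis to this setting. They expanded the latent log-risk at each location in temporal eigenfunctions, with scores forming independent spatial Gaussian fields. Since two events never share a location, they estimated the temporal covariance from pairs of events less than $\delta$ apart, and their theory lets $\delta\to0$. This requires exact addresses. When only the region of each event is known, one cannot tell which pairs are close.

There is a substantial literature on fitting continuous LGCPs to areal counts, including Kelsall and Wakefield (2002), Li et al. (2012), Diggle et al. (2013), Johnson et al. (2019), Ripstein et al. (2026) and Villejo et al. (2026). These authors pass from regions to points through a parametric covariance model. Principal component methods have also been developed for replicated point processes (Wu et al., 2013; Picard et al., 2024) and for spatially dependent curves at known sites (Zhang and Li, 2022). There the target is defined at the resolution of the data. We know of no work on whether point-level components can be recovered nonparametrically after aggregation.

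Our answer has three parts. First, under either of two conditions stated in Theorem 1, the event times of a region identify the point-level covariance, even if the population density and covariate effects are unknown. This would be false if the latent field were averaged linearly. Second, in the model with a random intercept and one temporal component, under Assumption 5 below, aggregation costs at most a logarithmic factor in estimating the eigenfunction. Our rate is faster than the bound of Li and Guan for exact addresses, which is at best of order $n^{-1/4}$ on a domain of area $n$. This model is the one they simulated, and is close to the one they found in the Connecticut Tumor Registry data. Third, the fast rate does not extend to the eigenvalues, nor to the eigenfunctions of general three-component models. Fine spatial variation in one score can imitate a rotation of two other eigenfunctions.

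Several ingredients have precedents. Liu (2012) and Liu and Xu (2012) derived tail approximations for exponential integrals of smooth Gaussian fields, and the latter treated the associated counts. The point variance can be read from their formulas. Our Lemma 1 is a two-time moment analogue for rough, nonstationary fields. The completion of a covariance from a band follows Descary and Panaretos (2019) and Delaigle et al. (2021). The fast rate is related to estimation with an unknown link (Horowitz and Mammen, 2007). The lower bounds combine moment matching (Lepski et al., 1999) with the classical near-independence of lacunary harmonics.

Section 2 describes the model and Section 3 the estimators. The results are stated in Section 4 and illustrated in Section 5. Appendix A lists the assumptions and Appendix B contains the proofs.

## 2 Model Assumptions

Let $T=[0,1]$, let $A_1,\dots,A_n\subset\mathbb R^2$ be disjoint regions, and let $\nu$ be a population measure. Given a latent field $X$, events form a Poisson process with intensity $\exp\{m(s,t)+X(s,t)\}$ relative to $\nu(ds)\,dt$. The deterministic function $m$ contains the mean trend and any covariate effects. Neither $m$ nor $\nu$ need be known. Following Li and Guan (2014),

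$$X(s,t)=\sum_{j=1}^p\xi_j(s)\psi_j(t),\tag{1}$$

where $p<\infty$ and the $\psi_j$ are orthonormal in $L^2(T)$. The $\xi_j$ are independent, centered, measurable Gaussian fields with covariances $C_j(s,s')$ and constant variances $\omega_j$. They need not be stationary. Write

$$R(s,s',t,t')=\sum_jC_j(s,s')\psi_j(t)\psi_j(t'),\qquad R_T(t,t')=\sum_j\omega_j\psi_j(t)\psi_j(t').\tag{2}$$

The targets are $R_T$, its eigenvalues $\omega_j$ and its eigenfunctions $\psi_j$.

The *areal data* are $N_1,\dots,N_n$, where $N_i$ is the set of times of the events in $A_i$. Thus $N_i$ is a Cox process on $T$ driven by $\Lambda_i(t)=\int_{A_i}e^{m(s,t)+X(s,t)}\nu(ds)$. Its intensity function of order $q$ is

$$E\prod_{a=1}^q\Lambda_i(t_a)=\int_{A_i^q}\exp\Big\{\sum_a m(s_a,t_a)+\frac12\sum_{a,b}R(s_a,s_b,t_a,t_b)\Big\}\prod_a\nu(ds_a).\tag{3}$$

In general $N_i$ is not an LGCP, and the logarithm of its pair correlation function is not $R_T$.

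## 3 Estimation procedure

### 3.1 Estimation of the covariance function

For large $q$ and nearby times, the integral (3) is governed by configurations in which $s_1,\dots,s_q$ nearly coincide. High moments therefore take over the role of the small radius $\delta$.

Divide $T$ into $k$ equal intervals and let $I_t$ be the one containing $t$. Let $S_i(t,t')$ count the ordered $2k$-tuples of distinct events of $N_i$ whose first $k$ members lie in $I_t$ and whose last $k$ lie in $I_{t'}$. Put $\bar S=n^{-1}\sum_iS_i$, $Q=k^{-2}\log\bar S$, and

$$\tilde R(t,t')=Q(t,t')-\tfrac14\{Q(t,t)+Q(t',t')\}.\tag{4}$$

This estimates $R_T$ near the diagonal. To extend it, divide $T$ into $L=\lceil4B^3\rceil$ equal blocks $T_1,\dots,T_L$, where $B$ is the constant in Appendix A. Take $\tau_l\in T_l^p$ and form the $p\times p$ matrices $R_{l,l'}=R_T(\tau_l,\tau_{l'})$. If every $R_{l,l}$ is invertible, then for $t\in T_l$, $t'\in T_{l'}$ and $l\le l'$,

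$$R_T(t,t')=R_T(t,\tau_l)R_{l,l}^{-1}R_{l,l+1}R_{l+1,l+1}^{-1}\cdots R_{l',l'}^{-1}R_T(\tau_{l'},t').\tag{5}$$

Indeed, $R_{l,l'}=\Psi_l\operatorname{diag}(\omega_j)\Psi_{l'}^{\mathrm T}$ with $\Psi_l=\{\psi_j(\tau_{l,a})\}_{a,j}$, so the product telescopes. The right side involves only equal or adjacent blocks.

Choose $\tau_l$ to maximize $|\det\tilde R(\tau_l,\tau_l)|$. Define $\hat R_T$ by substituting $\tilde R$ in (5) and extending by symmetry. Set $\hat R_T=0$ if a logarithm or inverse is undefined.

### 3.2 Estimation of the eigenfunction in the intercept and trend model

Suppose that $p=2$, $\psi_1\equiv1$ and $m(s,t)=m_0(s)+\mu(t)$, and write $\psi=\psi_2$. Let $\nu_0=e^{m_0}\nu$ and $\bar\nu=n^{-1}\sum_i\nu_0(A_i)$. By (3), the first two intensity functions, averaged over regions, are

$$\lambda(t)=\bar\nu e^{\mu(t)+R_T(t,t)/2},\qquad \lambda_2(t,t')=\lambda(t)\lambda(t')M_F\{\psi(t)\psi(t')\}.\tag{6}$$

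Here $M_F(x)=\int e^{xy}F(dy)$, and the measure $F$ is given by

$$F(\cdot)=\frac1{n\bar\nu^2}\sum_i\int_{A_i^2}1\{C_2(s,s')\in\cdot\}\,e^{C_1(s,s')}\nu_0(ds)\nu_0(ds').$$

All the unknown geography thus enters the pair correlation through one link function $M_F$.

Let $e_1,e_2,\dots$ be the orthonormal Legendre polynomials on $T$. We use the projection estimators

$$\hat\lambda=\sum_{j\le J}\Big\{\frac1n\sum_i\sum_{t\in N_i}e_j(t)\Big\}e_j,\qquad
\hat\lambda_2=\sum_{jl\le J}\Big\{\frac1n\sum_i\sum_{t\ne t'\in N_i}e_j(t)e_l(t')\Big\}e_j\otimes e_l.$$

The index set $jl\le J$ is the usual hyperbolic cross for functions of mixed smoothness.

Let $\Theta$ consist of the triples $(\lambda,\psi,F)$ in which $F$ is a positive measure on $[0,B']$ of mass at most $B'$, and

$$\|\log\lambda\|_{(r)}\le B',\quad\|\psi\|_{(r)}\le B',\quad\int\psi=0,\quad\|\psi\|=1,\quad\int y\,F(dy)\ge1/B'.$$

Here $\|\cdot\|_{(r)}$ is the Sobolev norm of order $r$, and $B'$ is a sufficiently large constant depending on $B$ and $r$. The set $\Theta$ is compact for uniform convergence of the functions and weak convergence of the measure. Define $(\tilde\lambda,\tilde\psi,\tilde F)$ as a measurable minimizer over $\Theta$ of

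$$\|\hat\lambda-\lambda\|+\|\hat\lambda_2-(\lambda\otimes\lambda)M_F(\psi\otimes\psi)\|.\tag{7}$$

## 4 Asymptotic properties

We let $n$ increase while $T$ is fixed and the regions keep bounded sizes and populations. A *specification* is a choice of all the ingredients of Section 2. We begin with identifiability.

**Theorem 1.** *Let $n=1$, and consider two specifications satisfying Assumptions 1 and 2, possibly with different $p$, $A_1$, $\nu$, $m$ and $C_j$. Suppose that both satisfy Assumption 4, or that both have eigenfunctions that are real analytic on $(0,1)$. If $N_1$ has the same distribution under both, then they have the same $R_T$.*

Hence $p$, the eigenvalues and the eigenspaces are identified. The proof also gives a rate.

**Theorem 2.** *Under Assumptions 1–4, let $k=\lfloor c\sqrt{\log n}\rfloor$ with $c>0$ sufficiently small. For all large $n$, with probability at least $1-n^{-1/2}$,*

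$$\|\hat R_T-R_T\|_\infty\le C\,\frac{\log\log n}{\sqrt{\log n}}.$$

By the Weyl and Davis–Kahan inequalities, the same rate holds for the eigenvalues, and for eigenfunctions whose eigenvalues are separated from the others.

A logarithmic rate is unavoidable in a class this large, for a reason familiar from deconvolution with unknown variance (Matias, 2002). Take scores that are constant on regions and independent between them. Raising $\omega_1$ by $\epsilon$ is then equivalent to adding $\sqrt\epsilon Z_i\psi_1(t)$ to $m$ on $A_i$, with independent standard normal $Z_i$. For $\epsilon=c/\log n$, these additions are uniformly bounded with probability tending to one. This obstruction comes from the unknown fixed effects. Theorem 4 will isolate the obstruction due to aggregation.

In the intercept and trend model, the eigenfunction can be estimated much faster. Put $\operatorname{dist}(f,g)=\min(\|f-g\|,\|f+g\|)$.

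**Theorem 3.** *Under Assumptions 1–3 and 5, with $J=\lceil(n/\log n)^{1/(2r+1)}\rceil$,*

$$E\operatorname{dist}(\tilde\psi,\psi_2)\le C\,(\log n/n)^{r/(2r+1)}(\log n)^3.$$

*If $B$ is sufficiently large, then for all large $n$ every estimator has maximal risk at least $cn^{-r/(2r+1)}$ over this class, even if the event locations and the scores are observed.*

For the negative results we remove all heterogeneity between regions. Call a specification *homogeneous* if:

- the regions are translates of the unit square and $\nu$ is Lebesgue measure;
- $m(s,t)=-R_T(t,t)/2$, so that the marginal intensity is one;
- the scores are independent between regions, and have the same stationary covariances $C_j(s-s')$ within every region.

**Theorem 4.** *Fix an integer $h\ge1$, numbers $\omega_1^0>\dots>\omega_p^0>0$, and orthonormal Lipschitz functions $\psi_1,\dots,\psi_p$ that have no common zero and are linearly independent on every interval. In each of cases (a) and (b), there is a constant $C$ and, for all large $n$, a pair of homogeneous specifications with the following properties. Both satisfy Assumptions 1–4 with constants independent of $n$. Their spatial covariances converge to the constants $\omega_j^0$, uniformly with all derivatives up to order $h$. The distributions of their areal data are within $1/n$ in total variation. Moreover:*

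*(a) Both have eigenfunctions $\psi_1,\dots,\psi_p$, and for any one prescribed index $j$,*

$$|\omega_j-\omega_j'|\ge\exp(-C\sqrt{\log n}).$$

*(b) Here $p=3$ and $\psi_j=e_j$. The first has eigenfunctions $\psi_j$, and the second has eigenfunctions $\psi'_j$ with the same span and*

$$\operatorname{dist}(\psi_j,\psi_j')\ge\exp(-C\sqrt{\log n}),\qquad j=1,3.$$

Consequently any estimator errs by at least half the stated separation, with probability at least $(1-1/n)/2$, under one of the two specifications. The separation is eventually larger than every negative power of $n$. When $p=2$, $\psi_1\equiv1$ and $\|\psi_2\|_{(r)}<\infty$, the pair in (a) also satisfies Assumption 5. Fast estimation of the eigenfunction and slow estimation of its eigenvalue therefore occur in the same class.

We do not determine the exact rate for the eigenvalues in homogeneous specifications, which lies between the bounds of Theorems 2 and 4. Theorem 4 uses independent regions, and we do not prove it for the narrower class of a single stationary mixing field on the plane. Theorem 3 requires $\psi_1$ to be exactly constant.

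## 5 Examples

*The design of Li and Guan.* Their simulation has $\psi_1=1$, $\psi_2(t)=\sqrt2\cos2\pi t$ and exponential covariances. This latent field meets the requirements of Assumptions 2, 4 and 5. Treating all pairs in a region as coincident would estimate $\log M_F(\psi_2\otimes\psi_2)$ in place of $R_T$. The function $\log M_F$ is affine only if $F$ is a point mass, so the distortion is nonlinear.

*Linear aggregation.* Suppose one observed $\int_AX(s,t)\,ds$ for the unit square $A$. Let $u$ be the first coordinate of $s-s'$. Adding $\cos2\pi u$ to each $C_j$ raises each $\omega_j$ by one and leaves the distribution of the observation unchanged. Theorem 1 therefore depends on the nonlinear link.

*A failure of identification.* On the unit square, take Lebesgue $\nu$, $m=0$, $p=1$ and $C_1=\cos2\pi u$. Shifting $s$ by half a period changes the sign of $\xi_1$, so $\int_Ae^{x\xi_1(s)}ds$ is even in $x$. The eigenfunctions $\sqrt2\cos\pi t$ and $\sqrt2|\cos\pi t|$ then give the same areal data. Assumptions 1 and 2 alone are thus insufficient in Theorem 1.

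## Appendix A: Assumptions for the theoretical results

### A.1 Notation

We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm, $\|f\|_{(r)}^2=\sum_{d\le r}\|f^{(d)}\|^2$, and $(f\otimes g)(t,t')=f(t)g(t')$. Let $\boldsymbol\psi=(\psi_1,\dots,\psi_p)^{\mathrm T}$, and let $v_j(s,s')=\omega_j-C_j(s,s')\ge0$ be the semivariograms. Let $\rho_{ii'}$ be the maximal correlation between square integrable functions of the scores on $A_i$ and of the scores on $A_{i'}$, with $\rho_{ii}=1$. The positive constants $c,C$ may change between occurrences. They depend only on $p$ and the fixed quantities in the relevant assumptions or theorem.

### A.2 Assumptions

Fix $B\ge2$. Conditions involving $s,s'$ are required only for points in the same region.

- *Assumption 1.* Each $A_i$ has diameter at most $B$, $B^{-1}\le\nu(A_i)\le B$, and $|m|\le B$.
- *Assumption 2.* The map $\boldsymbol\psi$ is $B$-Lipschitz, $B^{-1}\le\omega_j\le B$, and $v_j(s,s')\le B|s-s'|$.
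- *Assumption 3.* $\max_i\sum_{i'}\rho_{ii'}\le B$.
- *Assumption 4.* We have $v_j(s,s')\le Bv_l(s,s')$ for all $j,l$, and $|\boldsymbol\psi(t)|\ge B^{-1}$ for all $t$. For a fixed positive function $\varsigma$ and every interval $I\subset T$ of positive length, the smallest eigenvalue of $\int_I\boldsymbol\psi\boldsymbol\psi^{\mathrm T}$ is at least $\varsigma(|I|)$.
- *Assumption 5.* We have $p=2$, $\psi_1\equiv1$, $C_2(s,s')\ge0$, and $m(s,t)=m_0(s)+\mu(t)$ with $|m_0|\le B$. For an integer $r\ge2$, $\|\mu\|_{(r)}\le B$ and $\|\psi_2\|_{(r)}\le B$.

Assumption 3 holds, for example, if the scores have finite range and each region lies within that range of boundedly many others. The last part of Assumption 4 is a uniform form of linear independence on every interval.

## Appendix B: Technical proofs

Given the scores, the $N_i$ are independent, and the conditional law of $N_i$ depends only on the scores on $A_i$. For statistics $Y_i$ of $N_i$, Assumption 3 therefore gives

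$$\operatorname{var}\Big(n^{-1}\sum_iY_i\Big)\le Bn^{-1}\max_iEY_i^2.\tag{B.1}$$

Covering by small squares also shows that, for $0<\epsilon\le1$,

$$\text{each }A_i\text{ has a subset of diameter at most }\epsilon\text{ and }\nu\text{-measure at least }c\epsilon^2.\tag{B.2}$$

### B.1 Proofs of Theorems 1 and 2

**Lemma 1.** *Under Assumptions 1 and 2, let $k\ge2$ and suppose that*

$$R(s,s',u,u')\le R_T(u,u')\quad\text{for all }s,s'\in A_i\text{ and }u,u'\in I_t\cup I_{t'}.\tag{B.3}$$

*Put $\sigma^2=R_T(t,t)+2R_T(t,t')+R_T(t',t')\ge0$. Then*

$$|\log ES_i(t,t')-k^2\sigma^2/2|\le Ck\log k.$$

*Proof.* The expectation is the integral of (3), with $q=2k$, over $I_t^k\times I_{t'}^k$. On this set the Lipschitz condition gives $|\sum_{a,b}R_T(t_a,t_b)-k^2\sigma^2|\le Ck$. Together with (B.3) and Assumption 1, this proves the upper bound.

For the lower bound, restrict every $s_a$ to the subset in (B.2) with $\epsilon=1/k$. There $|R-R_T|\le C/k$, so the exponent in (3) is at least $k^2\sigma^2/2-Ck$. The restricted space-time domain has measure at least $(ck^{-3})^{2k}$. ∎

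Under Assumption 4, for $|u-u'|\le B^{-3}$,

$$\begin{aligned}R_T(u,u')-R(s,s',u,u')&=\sum_jv_j\psi_j(u)\psi_j(u')\\&\ge(\min_jv_j)\,|\boldsymbol\psi(u)|\,\{|\boldsymbol\psi(u)|-B^2|u-u'|\}\ge0.\end{aligned}$$

Thus, once $k\ge4B^3$, condition (B.3) holds whenever $t,t'$ lie in equal or adjacent blocks. Call this set of pairs the *band*. Andréief's identity also gives

$$\int_{T_l^p}\det R_T(\tau,\tau)\,d\tau=p!\Big(\prod_j\omega_j\Big)\det\int_{T_l}\boldsymbol\psi\boldsymbol\psi^{\mathrm T}\ge c.\tag{B.4}$$

*Proof of Theorem 1.* Under Assumption 4, use the same $B$ for both specifications. Letting $k\to\infty$ in Lemma 1 shows that their covariance functions agree on the band. The rank of $R_T$ on $T_1^2$ is $p$, so they have the same $p$. By (B.4) we can choose the $\tau_l$ with $R_{l,l}$ invertible, and (5) gives agreement everywhere.

In the analytic case, choose an open interval $I$ on which no eigenfunction of either specification vanishes. Then $\psi_j(u)\psi_j(u')>0$ on $I^2$, so (B.3) holds for $t,t'\in I$ and large $k$. Lemma 1 gives agreement on $I^2$. Analytic continuation and continuity extend it to $T^2$. ∎

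*Proof of Theorem 2.* A Poisson variable $Y$ with mean $x$ satisfies $EY^q\le(x+q)^q$, by induction from $EY^q=xE(Y+1)^{q-1}$. By (3), $E(\int\Lambda_i)^q\le e^{Cq^2}$. Since $S_i\le(\#N_i)^{2k}$, we obtain $ES_i^2\le e^{Ck^2}$.

On the band, Lemma 1 applies to every region and hence to $E\bar S$. In particular $E\bar S\ge e^{-Ck\log k}$. By (B.1), Chebyshev's inequality and a union bound over at most $k^2$ pairs of intervals,

$$P\Big(\sup_{\text{band}}|\bar S/E\bar S-1|>\tfrac12\Big)\le e^{Ck^2}/n\le n^{-1/2},$$

provided the constant in the definition of $k$ is small. Outside this event, $|\tilde R-R_T|\le C\log k/k$ on the band.

By (B.4), the selected matrices $\tilde R(\tau_l,\tau_l)$ and $R_T(\tau_l,\tau_l)$ then have determinants bounded away from zero for large $n$. Their entries are bounded, so their inverses are bounded. The product (5) has a bounded number of factors, each estimated with error at most $C\log k/k$. The result follows. ∎

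### B.2 Proof of Theorem 3

The next lemma shows that the unknown link costs only a logarithmic factor. It uses the fact that $\psi$, being orthogonal to the intercept, crosses zero.

**Lemma 2.** *Let $(\psi,F)$ and $(\tilde\psi,\tilde F)$ satisfy the constraints of $\Theta$, and put $\eta=\|M_F(\psi\otimes\psi)-M_{\tilde F}(\tilde\psi\otimes\tilde\psi)\|$. For every integer $d\ge1$,*

$$\operatorname{dist}(\psi,\tilde\psi)\le Cd^3(\eta+2^{-d}).$$

*Proof.* We may assume that $\eta$ is less than a small constant. Since $r\ge2$, both functions are uniformly Lipschitz and bounded by a constant $S$. From $\int\psi=0$ and $1=\int\psi^2\le S\int|\psi|$, the range of $\psi$ contains $[-1/(2S),1/(2S)]$.

On $[-S^2-1,S^2+1]$, the derivatives of $M_F$ and $M_{\tilde F}$ lie between $c$ and $C$. The difference defining $\eta$ is uniformly Lipschitz on $T^2$, so its supremum norm is at most $C\eta^{1/2}$. Hence $H=M_{\tilde F}^{-1}\circ M_F$ is defined on the range of $\psi\otimes\psi$, with values in $[-S^2-1,S^2+1]$. The kernel $G=H(\psi\otimes\psi)$ satisfies

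$$\|G-\tilde\psi\otimes\tilde\psi\|\le C\eta.\tag{B.5}$$

Both links are entire and uniformly bounded on bounded sets. By the holomorphic inverse function theorem, $H$ extends holomorphically to a disc $|z|\le\varrho$ of uniform radius, with $|H|\le C$ there and $H'(0)\ge c$. Fix $0<\alpha\le1/(2S)$ with $\max(3\alpha S,9\alpha^2)\le\varrho$. For $t,t'\in T$ define

$$f_{t,t'}(x,y)=G(t,t')H(xy)-H\{\psi(t)y\}H\{x\psi(t')\}.$$

This function is holomorphic and uniformly bounded for $|x|,|y|\le3\alpha$, and

$$\partial_x\partial_yf_{t,t'}(0,0)=H'(0)\{G(t,t')-H'(0)\psi(t)\psi(t')\}.\tag{B.6}$$

At $(x,y)=(\psi(u),\psi(u'))$ it equals $G(t,t')G(u,u')-G(t,u')G(u,t')$. This expression vanishes for a kernel of rank one, so by (B.5) its $L^2(T^4)$ norm is at most $C\eta$. Since $\psi$ is Lipschitz and its range covers $[-\alpha,\alpha]$, a change of variables gives

$$\iint\|f_{t,t'}\|_{L^2([-\alpha,\alpha]^2)}^2\,dt\,dt'\le C\eta^2.\tag{B.7}$$

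A polynomial $g$ of degree at most $d$ satisfies $|g'(0)|\le Cd^{3/2}\|g\|_{L^2[-\alpha,\alpha]}$. To see this, rescale to $[-1,1]$, expand in the classical Legendre polynomials $P_l$, and use $|P_l'(0)|=l|P_{l-1}(0)|\le\sqrt l$ with the Cauchy–Schwarz inequality.

Apply this bound in both variables to the Taylor polynomial of $f_{t,t'}$ of degree $d$ in each variable. By Cauchy's estimates, that polynomial is within $C2^{-d}$ of $f_{t,t'}$ on $[-\alpha,\alpha]^2$. Therefore

$$|\partial_x\partial_yf_{t,t'}(0,0)|\le Cd^3\big(\|f_{t,t'}\|_{L^2([-\alpha,\alpha]^2)}+2^{-d}\big).$$

Combining this with (B.5)–(B.7) gives

$$\|\tilde\psi\otimes\tilde\psi-H'(0)\,\psi\otimes\psi\|\le Cd^3(\eta+2^{-d}).$$

The square of the left side is at least $1-\langle\psi,\tilde\psi\rangle^4\ge\operatorname{dist}(\psi,\tilde\psi)^2/2$. ∎

*Proof of Theorem 3.* The true triple lies in $\Theta$ when $B'$ is large. The lower bound on $\int y\,F(dy)$ follows from $C_2\ge0$ and (B.2) with $\epsilon=1/(2B^2)$, because $C_2\ge1/(2B)$ on that subset. The other constraints follow from (6) and the assumptions.

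We use two standard Sobolev inequalities, the second for Legendre expansions (Canuto and Quarteroni, 1982):

$$\|fg\|_{(r)}\le C\|f\|_{(r)}\|g\|_{(r)},\qquad\sum_jj^{2r}\langle f,e_j\rangle^2\le C\|f\|_{(r)}^2.$$

Expanding the exponential in $M_F$ gives

$$\lambda_2=\sum_{q\ge0}\frac{\int y^qF(dy)}{q!}\,(\lambda\psi^q)\otimes(\lambda\psi^q),\qquad\|\lambda\psi^q\|_{(r)}\le C^{q+1}.$$

Hence $\sum_{j,l}(jl)^{2r}\langle\lambda_2,e_j\otimes e_l\rangle^2\le C$, and both projection estimators have squared bias at most $CJ^{-2r}$.

The intensities (3) of orders up to four are bounded. Grouping terms by the number of distinct events, we obtain

$$E\Big\{\sum_{t\ne t'\in N_i}f(t,t')\Big\}^2\le C\|f\|^2,$$

and likewise for single sums. By (B.1), each estimated coefficient has variance at most $C/n$. There are at most $CJ\log(2J)$ coefficients. Thus $\epsilon_n=\|\hat\lambda-\lambda\|+\|\hat\lambda_2-\lambda_2\|$ satisfies $E\epsilon_n\le C(\log n/n)^{r/(2r+1)}$.

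By minimality in (7), the fitted intensities are within $2\epsilon_n$ of the true ones. Since $\lambda$ and $\tilde\lambda$ are bounded above and away from zero, Lemma 2 applies with $\eta\le C\epsilon_n$. Taking $d=\lceil\log_2n\rceil$ proves the upper bound.

The lower bound is a routine application of Fano's method. Take unit squares, Lebesgue $\nu$, $m=0$, and scores that are constant on regions and independent between them. Let $\phi_l(t)=\sqrt2\cos\pi lt$, $J_0=\lceil n^{1/(2r+1)}\rceil$ and $\epsilon=c_0n^{-1/2}$. For $\theta\in\{-1,1\}^{J_0}$ put

$$\psi_\theta=(1-J_0\epsilon^2)^{1/2}\phi_1+\epsilon\sum_{l=1}^{J_0}\theta_l\phi_{J_0+l}.$$

These functions have mean zero, unit norm and uniformly bounded Sobolev norm. With scores and locations observed, the Poisson likelihood bounds the Kullback–Leibler divergence between two of these models by

$$Cn\,E\big(\xi_2^2e^{\xi_1+C|\xi_2|}\big)\|\psi_\theta-\psi_{\theta'}\|^2\le Cc_0^2J_0.$$

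The Varshamov–Gilbert bound supplies at least $2^{J_0/8}$ sign vectors at mutual Hamming distance at least $J_0/8$. The corresponding functions are $c\epsilon\sqrt{J_0}$ apart, also up to sign. For small $c_0$, Fano's inequality gives the claim (Tsybakov, 2009, Chapter 2). ∎

### B.3 Proof of Theorem 4

For $w\in\mathbb R^k$ write $\pi_d(w)=\sum_{i=1}^kw_i^d$.

**Lemma 3.** *Let $k\ge2$ and $d_0\in\{1,2\}$.*

*(i) There are integers $\kappa_0=1$ and $1\le\kappa_1,\dots,\kappa_k\le8^k$ such that $\sum_{i=0}^kn_i\kappa_i\ne0$ for every nonzero integer vector with $\sum|n_i|\le k$.*

*(ii) There are $w,w'\in(0,k+1)^k$ such that $\pi_d(w)=\pi_d(w')$ for $1\le d\le k$, $d\ne d_0$, and*

$$\Delta:=\pi_{d_0}(w)-\pi_{d_0}(w')=d_016^{-k}/4.$$

*Proof.* (i) There are fewer than $2^k\binom{2k+1}k\le8^k$ such vectors. Choose the $\kappa_i$ successively. A vector whose last nonzero entry is $n_i$ forbids at most one value of $\kappa_i$, so a choice always remains.

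(ii) For $w$ in the box $|w_i-i|\le1/4$, let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials with nodes $w_1,\dots,w_k$. Then

$$|\ell_i(0)|\le\prod_{l\ne i}\frac{2l}{|i-l|/2}=4^{k-1}\binom ki\le16^k,\qquad|\ell_i'(0)|=|\ell_i(0)|\sum_{l\ne i}w_l^{-1}\le16^k.$$

Start from $w'=(1,\dots,k)$ and follow the differential equation $\dot w_i=\ell_i^{(d_0-1)}(0)$ for time $16^{-k}/4$. The solution stays in the box. Interpolation is exact for $x^{d-1}$ when $d\le k$, so $\dot\pi_d=d_0\,1\{d=d_0\}$. ∎

*Proof of Theorem 4.* Put $k=\lceil\sqrt{\log n}\rceil$. Apply Lemma 3 with $d_0=1$ in case (a). In case (b) use $d_0=2$ and set $j=2$. We work on one region until the last step.

*Step 1: the specifications.* Set $w_0=w_0'=k(k+1)64^k$. Let $K_0=\sum_l\psi_l\otimes\psi_l$, and let $K_i=K=\psi_j\otimes\psi_j$ for $i\ge1$. In the first specification, $X(s,t)=X_0(t)+\zeta(s,t)$. The two terms are independent centered Gaussian processes. The first has covariance $\sum_l\omega_l^0\psi_l\otimes\psi_l$, and the second has covariance

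$$\Gamma_z(u,t,t')=z\sum_{i=0}^kw_iK_i(t,t')\cos(2\pi\kappa_iu).$$

Here $u$ is the first coordinate of $s-s'$, and $z>0$ is chosen below. This is model (1) with

$$C_l=\omega_l^0+zw_0\cos2\pi u+1\{l=j\}\,z\sum_{i\ge1}w_i\cos2\pi\kappa_iu.$$

For the second specification, define $\Gamma'_z$ by replacing $w$ with $w'$. In case (b), also add the spatially constant term $z^2\Delta K(t,t')^2/4$.

In case (a), $\omega_j-\omega_j'=z\Delta$. In case (b), $K^2=\psi_2^2\otimes\psi_2^2$ and $\psi_2^2=\psi_1+2\psi_3/\sqrt5$. On the span of $\psi_1,\psi_3$, the spatially constant covariance therefore becomes

$$\operatorname{diag}(\omega_1^0,\omega_3^0)+\tfrac14z^2\Delta\,yy^{\mathrm T},\qquad y=(1,2/\sqrt5)^{\mathrm T}.$$

For small $z$, this matrix is diagonalized by a rotation through an angle between $cz^2\Delta$ and $Cz^2\Delta$. The rotation leaves $K_0$ and $K$ unchanged. Hence the second specification also has the form (1), with independent scores and with $\psi_1,\psi_3$ rotated.

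Since $1-\cos\kappa x\le\kappa^2(1-\cos x)$ for integer $\kappa$, the choice of $w_0$ makes the semivariograms in each specification comparable within a factor of two.

*Step 2: matching moments.* The areal intensity in the first specification is $\Lambda_0V$, where

$$\Lambda_0(t)=e^{X_0(t)-\operatorname{var}X_0(t)/2},\qquad V(t)=\int_{[0,1]^2}e^{\zeta(s,t)-\operatorname{var}\zeta(s,t)/2}\,ds.$$

Fix $t_1,\dots,t_q$ and put $W_i(x)=\sum_{a<b}K_i(t_a,t_b)\cos2\pi(x_a-x_b)$. Then

$$g(z):=E\prod_{a=1}^qV(t_a)=\int_{[0,1]^q}\exp\Big\{z\sum_{i=0}^kw_iW_i(\kappa_ix)\Big\}dx,$$

which extends to an entire function of $z$. Let $V^*$ and $g^*$ be the corresponding objects for the second specification.

The Taylor coefficients of $g$ up to order $k$ involve the integrals $\int\prod_iW_i(\kappa_ix)^{b_i}dx$ with $\sum b_i\le k$. In the Fourier expansion of such a product, the frequency of $x_a$ has the form $\sum_in_{ia}\kappa_i$ with $\sum_i|n_{ia}|\le k$. By Lemma 3(i), it vanishes only if every $n_{ia}$ does. The integral therefore equals $\prod_i\int W_i^{b_i}$.

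Let $\Phi_0(z)=\int e^{zW_0}$, and write $\log\int e^{zW_1}=\sum_{d\ge1}\varphi_dz^d$ near zero. We have shown that

$$g(z)=\Phi_0(w_0z)\exp\Big\{\sum_{d=1}^k\varphi_d\pi_d(w)z^d\Big\}+O(z^{k+1}).$$

Orthogonality of the cosines gives

$$\varphi_1=0,\qquad\varphi_2=\tfrac14\sum_{a<b}K(t_a,t_b)^2.$$

In case (a), the only unmatched power sum is multiplied by $\varphi_1=0$. In case (b), the extra term in $\Gamma'_z$ multiplies $g^*$ by $\exp(\varphi_2\Delta z^2)$, which compensates exactly for the unmatched $\pi_2$. In both cases $g-g^*$ has a zero of order at least $k+1$ at the origin.

*Step 3: quantitative bounds.* There is $C_1\ge1$ such that $|\Gamma_z|,|\Gamma'_z|\le C_1^k|z|$ for complex $|z|\le1$. Put $z_0=C_1^{-k}(2k+2)^{-2}$. For $q\le2k+2$ and $|z|\le z_0$, we have $|g|,|g^*|\le e^{1/2}<2$.

Take $0<z<z_0$ and put $\epsilon=(z/z_0)^{k+1}$. Schwarz's lemma gives $|g(z)-g^*(z)|\le4\epsilon$. Expanding over subsets of $\{1,\dots,q\}$,

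$$\Big|E\prod_{a=1}^q\{V(t_a)-1\}-E\prod_{a=1}^q\{V^*(t_a)-1\}\Big|\le2^{q+2}\epsilon,\qquad q\le2k+2.\tag{B.8}$$

The function $z\mapsto E\{V(t)-1\}^{2k+2}$ is likewise entire and bounded by $2^{2k+3}$ on $|z|\le z_0$. It is $O(z^{k+1})$ as $z\downarrow0$, because Minkowski's inequality shows that each $L^q$ norm of $V(t)-1$ is $O(z^{1/2})$. The same applies to $V^*$. Schwarz's lemma therefore gives

$$E|V(t)-1|^{2k+2}+E|V^*(t)-1|^{2k+2}\le2^{2k+4}\epsilon.\tag{B.9}$$

*Step 4: total variation.* Let $f$ be the indicator of a measurable set of point configurations. Its expectation under a Poisson process with intensity $\Lambda$ is

$$P(\Lambda)=e^{-\int\Lambda}\sum_{l\ge0}\frac1{l!}\int_{T^l}f(\{t_1,\dots,t_l\})\prod_a\Lambda(t_a)\,dt.$$

Termwise differentiation gives the standard perturbation formula (see Last, 2014)

$$\frac{d^q}{d\theta^q}P(\Lambda+\theta U)=\int_{T^q}D_q(\Lambda+\theta U;t_1,\dots,t_q)\prod_aU(t_a)\,dt.$$

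Here $D_q$ is the Poisson expectation of the $q$-fold difference of $f$ obtained by adding the points $t_1,\dots,t_q$. In particular $|D_q|\le2^q$ at every nonnegative intensity.

Apply Taylor's formula through order $2k+1$ along the segments from $\Lambda_0$ to $\Lambda_0V$ and from $\Lambda_0$ to $\Lambda_0V^*$. Both segments consist of nonnegative intensities, and $\Lambda_0$ is independent of $V$ and $V^*$. Bound the differences of the Taylor terms by (B.8), and the two remainders by (B.9) and Minkowski's inequality. This gives

$$|EP(\Lambda_0V)-EP(\Lambda_0V^*)|\le4\epsilon\sum_{q=1}^{2k+2}\frac{4^q}{q!}E\Big(\int\Lambda_0\Big)^q\le e^{C_2k^2}\epsilon,$$

where we used $E(\int\Lambda_0)^q\le e^{Cq^2}$. The bound is uniform in $f$.

*Step 5: choice of $z$.* Take $z=z_0e^{-C_3k}$ with $C_3\ge C_2+2$. The total variation distance for one region is then at most $e^{-2k^2}\le n^{-2}$. For $n$ independent regions it is at most $1/n$.

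In both specifications, $C_l-\omega_l^0$ and its derivatives up to order $h$ are bounded by $C^kz$. This tends to zero if $C_3$ is large enough. Together with Step 1, it verifies Assumptions 1–4 with constants independent of $n$. Finally, both $z\Delta$ and $z^2\Delta$ are at least $e^{-Ck}$, which gives the separations in (a) and (b). ∎
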